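# The Voxelwise Error of Nesterov's Smoothing for Total Variation and ℓ₁ Penalties

Claude

*Autonomous unpublished manuscript*

Nesterov's smoothing of total variation (TV) with parameter $\mu$ changes the objective by at most $\mu/2$ per voxel. We ask whether these small errors can accumulate in a single voxel of the solution, and we determine the worst case up to constant factors.

In three dimensions they can. However small $\mu$ is, a large enough image can have a zero exact solution and a smoothed solution with a peak of order one. In two dimensions the error vanishes uniformly in the image size. Its rate is $\log^{-1/2}(1/\mu)$ when an $\ell_1$ penalty is present and $\log^{-3/2}(1/\mu)$ when it is absent.

Section 1 states the problem and the theorem. Section 2 collects definitions and reviews the available bounds. Section 3 contains the proofs: (i) an energy estimate (3.1); (ii) the construction behind the lower bounds (3.2); (iii) a topological argument that yields the exponent $3/2$ (3.3).

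## 1. Introduction

Let $\Lambda\subset\mathbb Z^d$, with $d\in\{2,3\}$, be a mask of $P$ voxels. For $\beta\in\mathbb R^\Lambda$, the vector $A_x\beta\in\mathbb R^d$ has components $\beta_{x+e_i}-\beta_x$, set to zero when $x+e_i\notin\Lambda$. Write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. For $\kappa\ge0$, consider

$$f(\beta)=\tfrac12\|\beta-y\|_2^2+\kappa\|\beta\|_1+\sum_{x\in\Lambda}|A_x\beta| \tag{1.1}$$

and its smoothed version

$$f_\mu(\beta)=\tfrac12\|\beta-y\|_2^2+\kappa\|\beta\|_1+\sum_{x\in\Lambda}\max_{|\alpha_x|\le1}\Big\{\langle\alpha_x,A_x\beta\rangle-\frac\mu2|\alpha_x|^2\Big\}. \tag{1.2}$$

These are the two objectives of the CONESTA solver of Hadj-Selem et al. [4] for an orthogonal design, with the ridge and TV weights removed by rescaling. Denote their minimizers by $\beta^*$ and $\beta_\mu^*$.

In neuroimaging, the solution is read as a map, voxel by voxel. We therefore study

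$$\operatorname{Err}(\mu,\Lambda)=\sup_{y\in\mathbb R^\Lambda}\|\beta^*_\mu-\beta^*\|_\infty .$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem (Voxelwise smoothing error).** *Let $0<\mu\le1/2$.*

*(i) If $d=3$, $\kappa\geq 0$ and $\Lambda$ contains a cube of side $n\ge C\log(1/\mu)$, then*
$$c\min\{1,\sqrt{\mu n^3}\}\le\operatorname{Err}(\mu,\Lambda)\le C\min\{1,\sqrt{\mu P}\}.$$

*(ii) If $d=2$, $\kappa>0$ and $\Lambda$ contains a square of side $C\mu^{-1/2}$, then*
$$\frac{c\min\{1,\kappa\}}{\log^{1/2}(1/\mu)}\le\operatorname{Err}(\mu,\Lambda)\le\frac{C}{\log^{1/2}(1/\mu)}.$$

*(iii) If $d=2$, $\kappa=0$ and $\Lambda$ contains a square of side $C\mu^{-1/2}$, then*
$$\frac{c}{\log^{3/2}(1/\mu)}\le\operatorname{Err}(\mu,\Lambda)\le\frac{C}{\log^{3/2}(1/\mu)}.$$

*The upper bounds hold for every mask. The lower bounds are attained by data with $\|y\|_\infty\le 2d+\kappa$ and $\beta^*=0$.*

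**Remark 1:** For a small precision $\varepsilon$, the smoothing parameter of [4] is of order $\varepsilon/P$. By (i), the factor $1/P$ cannot be avoided on large cubes even if only voxelwise accuracy is wanted: a small accuracy $\delta$ requires $\mu\le C\delta^2/P$. In the plane, $\mu$ can be chosen independently of the mask. The best such choice is $\exp(-\Theta(\delta^{-2}))$ for fixed $\kappa>0$, and $\exp(-\Theta(\delta^{-2/3}))$ for $\kappa=0$.

**Remark 2:** The lower bounds also hold for ridge-penalized regression with a single observation. The design $X=t\,y^\top$, the response $1/t$ and a unit ridge weight give (1.1) plus $\frac{t^2}{2}\langle y,\beta\rangle^2$, up to a constant. The exact solution remains $0$, and the smoothed one tends to $\beta_\mu^*$ as $t\to0$. The planar upper bounds are proved for orthogonal designs only. All statements concern the worst case, and we make no claim about typical MRI data.

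## 2. Background

### 2.1. Definitions

#### 2.1.1. Flows

The *stencil* of $x$ is $\{x,x+e_1,\dots,x+e_d\}$. A *flow* $J$ assigns a current $J_{x,i}$ to each oriented edge $(x,x+e_i)$, and vanishes on edges not contained in $\Lambda$. We write $J_x=(J_{x,i})_{i\le d}$. Then

$$(A^\top J)_x=\sum_i(J_{x-e_i,i}-J_{x,i})$$

is the net current entering $x$. We put $B_R=\{x\in\mathbb Z^d:|x|_\infty\le R\}$, and $\partial B_R$ is the set of edges with exactly one endpoint in $B_R$.

#### 2.1.2. Optimality conditions

The maximizer in (1.2) is $\alpha_\mu(\beta)_x=A_x\beta/\max\{\mu,|A_x\beta|\}$. The two solutions are characterized by

$$y=\beta^*+\kappa\zeta^*+A^\top\alpha^*,\qquad y=\beta_\mu^*+\kappa\zeta^\mu+A^\top\alpha^\mu. \tag{2.1}$$

Here $\zeta^*$ and $\zeta^\mu$ are subgradients of $\|\cdot\|_1$ at the respective solutions, $\alpha^*_x$ is a subgradient of $|\cdot|$ at $A_x\beta^*$, and $\alpha^\mu=\alpha_\mu(\beta^*_\mu)$. We take $\alpha^*$ to vanish on missing edges.

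### 2.2. State-of-the-art bounds

#### 2.2.1. Euclidean bounds

Nesterov's inequality [6] reads $0\le f-f_\mu\le\mu P/2$. It underlies the analysis of smoothed TV in [4, 7]. With strong convexity it gives $\|\beta^*_\mu-\beta^*\|_2\le C\sqrt{\mu P}$, but it says nothing about how the error is distributed. We know of no earlier voxelwise estimate for (1.1) beyond this one and the trivial bound of order one.

#### 2.2.2. Level-set methods

Graph (anisotropic) TV satisfies a coarea formula and a comparison principle [1], which give access to individual coordinates. Recent pointwise results on exact TV denoising include [2, 8]. The discrete isotropic penalty in (1.1) has no coarea formula. Kirisits, Scherzer and Setterqvist [5] showed that it also lacks a universal minimality property of graph TV. Our lower bounds exploit its coupling of different levels.

#### 2.2.3. Electrical networks

Three classical ideas are used below.

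- The cutoff argument of Lemma 1 is that of Caccioppoli's inequality.
- The contrast between two and three dimensions, and the use of an expanding tree in the lattice, follow the electrical proof of Pólya's theorem [3].
- Decomposing a planar flow into non-crossing curves is a standard device.

Linear network theory suggests the rate $\log^{-1/2}(1/\mu)$ in the plane. Statement (iii) shows that pure TV does not follow this prediction.

## 3. Proofs

### 3.1. Proof of the upper bounds in (i) and (ii)

Define

$$w=\beta^*_\mu-\beta^*,\qquad J=\alpha^*-\alpha^\mu,\qquad D_x=3\mu-\langle J_x,A_xw\rangle,\qquad u_x=w_x^2+D_x .$$

By (2.1),

$$A^\top J=w+\kappa(\zeta^\mu-\zeta^*),\qquad(\zeta_x^\mu-\zeta_x^*)\,w_x\ge0,\qquad|J_x|\le2. \tag{3.1}$$

In particular, $\|w\|_\infty\le4d$.

**Lemma 1 (Energy estimate).** *We have $D_x\ge\frac12|A_xw|\,|J_x|^2$ for all $x$. For every $\eta\in\mathbb R^\Lambda$,*
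$$\sum_x\eta_x^2u_x\le6\mu\|\eta\|_2^2+32d\,\|A\eta\|_2^2 .$$

*Proof.* Put $v=A_x\beta^*$ and $v'=A_x\beta^*_\mu-\mu\alpha^\mu_x$. Then $\alpha_x^*$ and $\alpha^\mu_x$ are subgradients of $|\cdot|$ at $v$ and $v'$. Hence

$$\langle J_x,v-v'\rangle=(|v|+|v'|)\big(1-\langle\alpha^*_x,\alpha^\mu_x\rangle\big)\ge\tfrac12|v-v'|\,|J_x|^2 .$$

Now $v'-v=A_xw-\mu\alpha_x^\mu$, $\langle J_x,\alpha^\mu_x\rangle\le1/4$ and $|J_x|^2\le4$. The first claim follows.

For the second claim, pair (3.1) with $\eta^2w$. For an edge $(x,x')$ with $x'=x+e_i$ and $\Delta=\eta_{x'}-\eta_x$, we have

$$\big(A(\eta^2w)\big)_{x,i}=\eta_x^2(Aw)_{x,i}+\Delta(2\eta_{x'}-\Delta)\,w_{x'} .$$

With $S=\sum_x\eta_x^2w_x^2$, this gives

$$\sum_x\eta_x^2u_x\le3\mu\|\eta\|_2^2+4\sqrt{dS}\,\|A\eta\|_2+8d\|A\eta\|_2^2\le3\mu\|\eta\|_2^2+\frac S2+16d\|A\eta\|_2^2 .$$

Since $S\le\sum_x\eta_x^2u_x$, the lemma follows. □

Taking $\eta\equiv1$ and using $\|w\|_\infty\le4d$ proves the upper bound in (i).

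Let $d=2$, and translate the voxel of interest to the origin. Extend $w$, $D$ and $u$ by zero outside $\Lambda$. Put $U(r)=\sum_{x\in B_r}u_x$ and $T=\lfloor\frac18\log_2(1/\mu)\rfloor$. Since $w$ is bounded, we may assume that $T$ is large.

Let $\eta$ equal $1$ on $B_{2^T}$, vanish outside $B_{4^T}$, and be affine in $\log|x|_\infty$ in between. Then $\mu\|\eta\|_2^2\le C2^{-4T}$ and $\|A\eta\|_2^2\le C/T$. Therefore

$$w_0^2\le U(2^T)\le C/T, \tag{3.2}$$

which is the upper bound in (ii).

### 3.2. Proof of the lower bounds

In this subsection we design $w$ and $J$ first and recover the data from them. There are three parts:

1. Lemma 2 gives local conditions under which $\beta_\mu^*=w$ and $\beta^*=0$.
2. Lemma 3 builds such a pair on a tree.
3. The parameters of the tree are chosen for each statement.

#### 3.2.1. Recovering the data

Call $x$ *soft* if $|A_xw|\le\mu/2$.

**Lemma 2.** *Let $w\in\mathbb R^\Lambda$, and let $J$ be a flow with $|J_x|\le1/2$ for all $x$. Assume that:*

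*(a) $(A^\top J)_x=w_x$ where $w_x\ne0$, and $|(A^\top J)_x|\le\kappa$ where $w_x=0$;*

*(b) every $x$ that is not soft satisfies*
$$|J_x|^2|A_xw|+2\langle J_x,A_xw\rangle\le0. \tag{3.3}$$

*Then some $y$ with $\|y\|_\infty\le2d+\kappa$ has $\beta^*_\mu=w$ and $\beta^*=0$.*

*Proof.* Let $\alpha=\alpha_\mu(w)$ and $y=w+\kappa\operatorname{sign}(w)+A^\top\alpha$. Then $\beta_\mu^*=w$ by (2.1). By (a), $\|y-A^\top(\alpha+J)\|_\infty\le\kappa$. Both remaining claims follow once $|\alpha_x+J_x|\le1$ for all $x$.

This is clear at a soft voxel. Elsewhere, $\alpha_x$ lies on the segment from $0$ to the unit vector $v=A_xw/|A_xw|$. Condition (3.3) says that $|v+J_x|\le1$, and we conclude by convexity. □

Think of $w$ as a potential. A soft voxel can push current up a slope of order $\mu$, so it acts as a weak battery. A voxel satisfying (3.3) can lift some current to a higher potential by letting other current fall, so it acts as a voltage converter. The next lemma connects many batteries to one voxel through a tree of converters.

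#### 3.2.2. The amplifying tree

Fix integers $s\ge0$ and $K\ge1$. For levels $-s\le k\le K$, put $n_k=2^{\max(k,0)}$ and $m_k=n_k^{1/(d-1)}$. Level $k$ will consist of $n_k$ wires of length at most $Cm_k$.

**Lemma 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $W>0$ and $I_{-s},\dots,I_K>0$ satisfy $1/2\le I_{k+1}/I_k\le2$ and*
$$W\sum_k\frac{m_k}{n_kI_k^2}\le\varepsilon_0,\qquad W\le\mu\,n_Km_KI_K . \tag{3.4}$$
*Assume also one of the following:*

*(A) $\sum_kI_k\le\varepsilon_0$;*

*(B) $d=2$, $\max_kI_k\le\varepsilon_0$ and $\sum_kI_k/n_k\le\varepsilon_0\min\{1,\kappa\}$.*

*Then, on every mask containing a cube of side $C(s+m_K)$, there is a pair $(w,J)$ as in Lemma 2 with $\|w\|_\infty\ge W/(2I_{-s})$.*

*Proof.* Put $q_k=1$ in case (A) and $q_k=n_k$ in case (B). Let $\iota_k=I_k/q_k$, so that $\sum_k\iota_k\le\varepsilon_0$. We call the direction $e_1$ *east*.

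**Step 1: the tree.** We first draw a tree in an auxiliary copy of $\mathbb Z^d$. The levels occupy successive slabs from west to east. Level $k$ has $n_k$ disjoint pieces. Their entry points lie in the first layer of the slab, and their transverse coordinates form a rectangular array starting at $0$.

- For $k<0$, the piece is a single vertex, which is both entry and exit.
- For $0\le k<K$, choose a transverse direction $e_i$ in which the array is shortest, of length $b\le m_k$. The slab has layers $0,\dots,b-1$. The piece entering at height $p_i=j$ runs east to layer $b-1-j$ and climbs along $e_i$ to height $2j+1$. From heights $2j$ and $2j+1$ it runs east to two exits in the last layer.
- For $k=K$, each piece runs $\lceil m_K\rceil$ steps east.

The pieces in the second item are disjoint. Indeed, if $j<j'$, then piece $j'$ has height at least $2j'>2j+1$ on every layer where piece $j$ rises above height $j$. On the other layers it has height at least $j'>j$.

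Join each exit of level $k-1$ to the facing entry of level $k$ by a *link* of $q_k$ eastward edges. Oriented away from the root, all edges point in positive coordinate directions. Each vertex has at most one incoming edge.

**Step 2: wires and converters.** Dilate the tree by $8$, so that each edge becomes a path of voxels. Replace the link that starts at the exit $8p$ and leads to level $k$ as follows. Coordinates are relative to $8p$, in the $(e_1,e_2)$ plane.

- *Case (A).* The parent piece receives $(1,0),(2,0),(2,1),(3,1)$. The child piece receives $(5,0),(6,0),(7,0)$. The voxel $(4,0)$ is a *converter*.
- *Case (B).* The parent receives the path $(0,0)\to(2,0)\to(2,3)\to(8q_k-4,3)$. The child receives the segment from $(4,0)$ to $(8q_k,0)$ and the voxels $(8j+5,1)$, for $0\le j<q_k$. The $q_k$ voxels $(8j+4,2)$ are *converters*.

Call each enlarged piece $\Gamma$ a *wire*, and let $\Gamma^+$ be the union of the stencils of its voxels. The listed coordinates show the following.

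- Each wire is connected, and the sets $\Gamma^+$ are pairwise disjoint.
- A wire of level $k$ has $|\Gamma^+|\le C_1m_k$, for an absolute constant $C_1$.
- If $x$ is a converter, then $x+e_1$ lies in the child's $\Gamma^+$ and $x+e_2$ lies in the parent's. Neither $x$ nor, when $d=3$, $x+e_3$ lies in any $\Gamma^+$.

The wires of level $K$ end on a plane $x_1=H$.

**Step 3: return paths, in case (A) only.** From the converter $8p+4e_1$, take four steps along $-e_2$. If $d=3$, take four more along $e_3$. This reaches $8p+o$, where $o=(4,-4)$ or $o=(4,-4,4)$. Next, consider the branch of the tree that starts at $p$ and goes east whenever it can. Follow its dilation, translated by $o$, until $x_1=H$.

We claim that the stencil of every voxel on this path, other than the converter, avoids all the sets $\Gamma^+$.

A voxel of some $\Gamma^+$ has the form $8p'+v$, with $v\in\{0,\dots,7\}^d$ and at most one coordinate $v_i\ge3$. If there is such a coordinate, then $(p',p'+e_i)$ is a tree edge. Along the first four steps, and along the whole path if $d=3$, every stencil voxel other than the converter has two residues at least $4$. This proves the claim there.

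If $d=2$, two possibilities remain.

- The translate of an eastward step $(p',p'+e_1)$ can meet a set $\Gamma^+$ only if $(p'+e_1-e_2,\,p'+e_1)$ is a tree edge. That would be a second edge entering $p'+e_1$.
- The translate of a step $(p',p'+e_2)$ can meet one only if $(p',p'+e_1)$ is a tree edge. In that case the branch would have gone east.

The claim is proved. Return paths from converters of the same level follow different subtrees, so they are disjoint.

**Step 4: the potential.** Put $r_k=C_1m_k/(n_kI_k^2)$ and define

$$W_K=W,\qquad W_k=W_{k+1}\frac{1-36\iota_{k+1}}{1+Wr_k},\qquad V_k=\frac{W_k}{n_kI_k}.$$

If $\varepsilon_0$ is small, then $Wr_k\le1$ and $W/2\le W_k\le W_{k+1}\le W$. It follows that $1/4\le V_k/V_{k+1}\le4$.

Set $w=V_k$ on $\Gamma^+$ for every wire of level $k<K$. On the sets $\Gamma^+$ of level $K$, set

$$w_x=V_K\min\Big\{1,\frac{(H-x_1)_+}{8\lceil m_K\rceil}\Big\}.$$

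By (3.4), the slope of this ramp is at most $\mu/8$.

Place a translate of the whole construction at distance $Cm_K$ in the direction $e_2$, clear of the first, and reverse the sign of $w$ on it. Set $w=0$ everywhere else.

Finally, let the *reservoir* be a cube of side $Cm_K$ in $\{x_1\ge H\}$ whose west face contains the ends of all level-$K$ wires and return paths of both copies. Every voxel of a wire or of the reservoir is soft. So is every voxel of a return path other than its converter. The construction fits in a cube of side $C(s+m_K)$.

**Step 5: the flow.** We describe $J$ on the first copy and use the opposite flow on the second.

At each converter $x$ between levels $k$ and $k+1$, set

$$J_x=-\iota_{k+1}e_1+O_xe_2 .$$

The converter thus takes $\iota_{k+1}$ from the child and gives $O_x$ to the parent.

A wire of level $k$ passes a total of $I_k$ to the converters on its west side, unless it is the root. It must also leave $w_x$ at each voxel of $\Gamma^+$. Its total demand is therefore at most

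$$I_k+C_1m_kV_k\le(1+Wr_k)I_k\le2I_k .$$

For $k<K$, define $O_x$ by dividing this wire's demand equally among the $n_{k+1}q_{k+1}/n_k$ converters that feed it. For $k=K$, supply the demand from the end of the wire on $x_1=H$.

Route these currents along a spanning tree of $\Gamma^+$ made of edges $(x,x+e_i)$ with $x\in\Gamma$. No edge carries more than $2I_k$. The definition of $W_k$ gives

$$0\le O_xV_k\le(1-36\iota_{k+1})\,\iota_{k+1}V_{k+1}. \tag{3.5}$$

In particular, $O_x\le4\iota_{k+1}$.

A net current $\iota_{k+1}-O_x$, of modulus at most $4\iota_{k+1}$, remains at the converter, where $w_x=0$. In case (B) this is at most $\kappa$, and we leave it there. In case (A) we send it along the return path. Each edge then carries at most $4\sum_kI_k$ of return current.

The surpluses left on the west face of the reservoir have modulus at most $C\varepsilon_0$. They sum to zero, because the two copies have opposite signs. To cancel them, fix a transverse direction $e_i$. Send the surplus at position $j$ of each $e_i$-line of the face $j$ steps east, spread it evenly along the $e_i$-line there, and send it back west. This replaces the surpluses by their averages along $e_i$, using currents at most $C\varepsilon_0$. After doing so in each transverse direction, all surpluses vanish.

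**Step 6: verification.** Condition (a) of Lemma 2 holds by construction, and $|J_x|\le C\varepsilon_0\le1/2$ for all $x$. The flow vanishes except at soft voxels and converters.

At a converter, $A_xw=V_{k+1}e_1+V_ke_2$. By (3.5),

$$|J_x|^2|A_xw|+2\langle J_x,A_xw\rangle\le\big(17\sqrt{17}-72\big)\,\iota_{k+1}^2V_{k+1}<0 .$$

So (b) holds. On the root wire, $w=V_{-s}\ge W/(2I_{-s})$. □

#### 3.2.3. Proof of the lower bound in statement (i)

Let $s\ge0$ be the smallest integer with $4^{-s}\le\mu n^3$. Since $n\ge C\log(1/\mu)$, we can choose $K$ with $m_K\ge cn$ such that the construction fits in the cube. Put

$$I_k=\frac{\varepsilon_0}{18}\Big[(7/8)^k+(7/8)^{K-k}\Big]\quad(k\ge0),\qquad I_k=2^kI_0\quad(k<0).$$

Condition (A) holds. For $k\geq0$ we have $m_k/n_k=2^{-k/2}$, and $2^{-1/2}<(7/8)^2$. Hence the sum in (3.4) is at most $C4^s$. Moreover,

$$\mu n_Km_KI_K\ge c\mu n^3\ge c4^{-s}.$$

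We may therefore take $W=c4^{-s}$. Lemmas 2 and 3 give

$$\|\beta^*_\mu\|_\infty\ge c2^{-s}\ge c\min\{1,\sqrt{\mu n^3}\}.\qquad\square$$

#### 3.2.4. Proof of the lower bounds in statements (ii) and (iii)

Take $K=\lceil\log_4(1/\mu)\rceil$, $s=\lceil\log_4K\rceil$ and $I_k=2^{\min(k,0)}I$, with $0<I\le1$. The construction fits in a square of side $C\mu^{-1/2}$.

The sum in (3.4) is at most $CK/I^2$, and $\mu n_Km_K\ge1$. Thus $W=cI^2/K$ satisfies (3.4), and the resulting peak is at least

$$\frac{2^sW}{2I}\ge\frac{cI}{\sqrt K}.$$

Condition (B) holds for $I=c\min\{1,\kappa\}$, which gives (ii). Condition (A) holds for $I=c/K$, which gives (iii). □

### 3.3. Proof of the upper bound in statement (iii)

In case (B), many converters shared each current, and the $\ell_1$ term absorbed what they discarded. When $\kappa=0$, discarded current must be carried away, and in the plane other currents obstruct it. We quantify this obstruction in three steps:

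1. Lemma 4 prunes an arbitrary planar flow, keeping it locally almost proportional to the original.
2. Lemma 5 deduces a growth rate for the energy $U$.
3. This growth is compared with (3.2).

#### 3.3.1. Pruning a planar flow

**Lemma 4.** *Let $1\le r<R$ be integers and let $0<L\le1$. Let $J$ be a flow on $\mathbb Z^2$ with $|J_e|\le2$ on each edge, and put $b=A^\top J$. Then there are a flow $\tilde J$ on the edges meeting $B_R$, with $|\tilde J_e|\le|J_e|$, and numbers $\theta_x,\theta'_x\in[0,1]$, equal to $1$ on $B_r$, such that:*

*(a) $(A^\top\tilde J)_x=\theta_x'b_x$ for $x\in B_R$;*

*(b) $|\tilde J_x-\theta_xJ_x|\le2L^{-1}(|x|_\infty/R)^{1/4}|J_x|^2$ for $x\in B_R$;*

*(c) $\displaystyle\sum_{e\in\partial B_R}\tilde J_e^{\,2}\le C\Big(r+L^2R+\sum_{x\in B_R}|b_x|\Big)$.*

*Proof.* By approximation and compactness, we may assume that all $J_e$ are multiples of $1/\nu$, for an integer $\nu\ge1/L$.

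**Curves.** We work in the square $Q=[-R-\frac12,R+\frac12]^2$. Draw a small disc around each vertex. Replace each edge by $\nu|J_e|$ close parallel strands, oriented along the current.

Inside each disc, repeatedly join an incoming end to an outgoing end that is cyclically adjacent to it among the unpaired ends. This creates no crossings and leaves $\nu|b_x|$ loose ends at $x$. We obtain finitely many disjoint, oriented, simple curves.

A *chord* is a curve with both ends on $\partial Q$. For a chord $\pi$, let $\rho(\pi)$ be the smallest value of $|x|_\infty$ among the vertices it visits. Call the chord *shallow* if $\rho(\pi)>r+1$.

A shallow chord splits $Q$ into two parts. Its *far side* is the part that does not contain $[-r-1,r+1]^2$. Since the chords are disjoint, any two far sides are nested or disjoint. Give each shallow chord the weight

$$\omega(\pi)=\frac1{\nu\,\ell(\pi)}\le1,\qquad\text{where }\ \ell(\pi)=L\,\big(R/\rho(\pi)\big)^{1/4}.$$

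For any curve $\pi$, let $h(\pi)$ be the total weight of the other shallow chords that have $\pi$ on their far side. Define $\tilde J$ by letting $\pi$ carry the current $\theta(\pi)/\nu$, where

$$\theta(\pi)=(1-h(\pi))_+ .$$

A curve that visits $B_r$ has $\theta(\pi)=1$.

**Proof of (a).** Only loose ends contribute to the divergence, and those at a given vertex all have the same orientation. Take $\theta'_x$ to be the average of $\theta$ over the loose ends at $x$, or $1$ if there are none.

**Proof of (b).** The edges $(x,x+e_1)$ and $(x,x+e_2)$ are consecutive around $x$. Hence there is an arc that crosses their strands and no others.

Let $\pi$ and $\pi'$ be curves meeting this arc. A chord that contributes differently to $h(\pi)$ and $h(\pi')$ either is one of them or separates them. In both cases it meets the arc, and so it visits $x$. There are at most $2\nu|J_x|$ such chords, each of weight at most $(\nu L)^{-1}(|x|_\infty/R)^{1/4}$. Therefore

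$$|\theta(\pi)-\theta(\pi')|\le2L^{-1}(|x|_\infty/R)^{1/4}|J_x| .$$

Take $\theta_x=\theta(\pi)$ for any such curve, or $\theta_x=1$ if $J_x=0$.

**Proof of (c).** Call a shallow chord *retained* if $h(\pi)<1$. We first show that, for every edge $e$,

$$\sum_{\pi\text{ retained},\ \pi\text{ uses }e}\omega(\pi)\le4. \tag{3.6}$$

Take a short segment in $Q$ across the strands of $e$. Successive crossings of this segment by one chord must have opposite orientations, because the chord separates $Q$. All strands of $e$ have the same orientation, so a chord using $e$ crosses the segment exactly once. One of the two endpoints of the segment thus lies on its far side.

The retained chords that have a given point on their far side are nested. The one with the smallest far side has $h<1$, so the others have total weight less than $1$. Its own weight is at most $1$. This proves (3.6).

For $e\in\partial B_R$, let $\nu g_e$ be the number of retained chords using $e$. By the Cauchy–Schwarz inequality and (3.6),

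$$g_e^2=\Big(\sum_\pi\omega(\pi)\ell(\pi)\Big)^2\le4\sum_\pi\omega(\pi)\ell(\pi)^2,$$

where the sums run over those chords. Each chord uses two edges of $\partial B_R$.

A shallow chord with $2^{-j-1}R<\rho(\pi)\le2^{-j}R$ uses one of the at most $C2^{-j}R$ edges of $\partial B_{\lfloor2^{-j}R\rfloor}$. By (3.6), the retained chords in this range have total weight at most $C2^{-j}R$. Consequently,

$$\sum_{e\in\partial B_R}g_e^2\le C\sum_{j\ge0}2^{-j}R\cdot L^22^{j/2}\le CL^2R .$$

Two other kinds of curves contribute to $\tilde J$ on $\partial B_R$:

- chords that are not shallow, which cross $\partial B_{r+1}$ and so number at most $C\nu r$;
- curves with a loose end, which number at most $\nu\sum_{B_R}|b_x|$.

Their contribution $g'_e$ to $|\tilde J_e|$ is at most $2$. Hence $\sum_e(g_e')^2\le2\sum_eg'_e\le C(r+\sum_{B_R}|b_x|)$. Since $|\tilde J_e|\le g_e+g_e'$, statement (c) follows. □

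#### 3.3.2. Growth of the energy

We return to the quantities $w,J,D,u,U$ of Section 3.1, with $d=2$ and $\kappa=0$. Now (3.1) reads $A^\top J=w$.

**Lemma 5.** *There is an absolute constant $C_2$ with the following property. Let $0<\delta\le1$, let $j\ge0$ be an integer, and put $j'=j+\lceil C_2\delta^{-1/3}\rceil$. If $U(2^j)\ge\delta$ and $C_2\mu4^{j'}\le\delta$, then $U(2^{j'})\ge2\delta$.*

*Proof.* For $k\ge0$, define

$$a_k=\sum_{x\in B_{2^{k+1}}}\Big(\frac{1+|x|_\infty}{2^k}\Big)^{1/4}u_x .$$

Summing a geometric series for each $x$ gives

$$\sum_{k<j'}a_k\le C\,U(2^{j'}). \tag{3.7}$$

Fix $k>j$. There is an integer $R\in[2^k,2^{k+1})$ such that

$$\sum_{R\le|x|_\infty\le R+1}w_x^2\le C2^{-k}a_k,\qquad\sum_{x\in B_R}|w_x|\le C2^k\sqrt{a_k}. \tag{3.8}$$

The first inequality follows by averaging over $R$, and the second from the Cauchy–Schwarz inequality.

Apply Lemma 4 with this $R$, with $r=2^j$ and with $L=\delta^{1/3}$. Multiply (a) by $w_x$ and sum by parts over $B_R$. Writing $e^+$ for the head of the edge $e$, we get

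$$\sum_{x\in B_R}\theta'_xw_x^2\le\sum_{x\in B_R\cap\Lambda}\langle\tilde J_x,A_xw\rangle+\sum_{e\in\partial B_R}|\tilde J_e|\,|w_{e^+}| .$$

By (b) and Lemma 1,

$$\langle\tilde J_x,A_xw\rangle\le\theta_x(3\mu-D_x)+4L^{-1}(|x|_\infty/R)^{1/4}D_x .$$

Recall that $D_x\ge0$ everywhere and that $\theta_x=\theta'_x=1$ on $B_r$. Bounding the boundary sum by (c) and (3.8), we obtain

$$\delta\le U(2^j)\le C\Big[\mu4^k+\frac{a_k}{L}+\sqrt{a_k}\,\big(2^{(j-k)/2}+L+a_k^{1/4}\big)\Big]. \tag{3.9}$$

Now let $j+1+\frac23\log_2(1/\delta)\le k<j'$. Then $2^{(j-k)/2}\le L$. If $C_2$ is large, the term $C\mu4^k$ is at most $\delta/2$. With $t=a_k\delta^{-4/3}$, inequality (3.9) becomes

$$1\le C\big(t+t^{1/2}+t^{3/4}\big).$$

Hence $a_k\ge c\delta^{4/3}$, with $c$ independent of $C_2$.

There are at least $(C_2-C)\delta^{-1/3}$ such values of $k$. By (3.7), $U(2^{j'})\ge c(C_2-C)\delta$. This is at least $2\delta$ when $C_2$ is large. □

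#### 3.3.3. Completion of the proof

Let $T$ be as in (3.2). We may assume that $T$ is so large that $U(2^T)\le1/2$. Put $\delta=w_0^2$, so that $\delta\le U(1)\le1/2$.

Suppose that $\delta\ge C_3T^{-3}$, for a large absolute constant $C_3$. Starting from $j=0$, apply Lemma 5 successively with $\delta,2\delta,4\delta,\dots$, as long as these values are at most $1$. The final index is at most

$$\sum_{i\ge0}(C_2+1)(2^i\delta)^{-1/3}\le C\delta^{-1/3}\le T .$$

The hypothesis on $\mu$ holds at every step, because $C_2\mu4^T\le C_22^{-6T}\le\delta$. The last step gives $U(2^T)>1$, a contradiction.

Thus $w_0^2\le C_3T^{-3}$. The origin was an arbitrary voxel, so

$$\|\beta^*_\mu-\beta^*\|_\infty\le C\log^{-3/2}(1/\mu).$$

This completes the proof of the theorem. □
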